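# The Forward Search in Regression: Limit Theory under Smooth Contamination and Zero Breakdown Point from Small Initial Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outlier detection by the Forward Search selects one fit from a sequence that starts with a handful of observations. Existing theory for regression supposes instead that the initial subset is a fixed proportion of the data, and that outliers are absent or increasingly remote. We remove both restrictions, for a fixed number of parameters and independent observations from a smooth distribution with light-tailed explanatory variables. From a random elemental start the fit stays put for the first $o(n^{2/3})$ steps. If it starts in the well of a nondegenerate modal regression, it then climbs to that mode. It follows the curve of nondegenerate local minima of the population trimmed criterion issuing from the mode, with Gaussian fluctuations. At the normal regression model the search places any number of suitably separated outliers last. Yet its asymptotic breakdown point is zero. Arbitrarily little smooth contamination can drive the slopes to any chosen value throughout the monitored range, from every small start, so that no stopping rule can help. With a high breakdown start and an initial proportion $\psi_0$, the fit to a larger proportion $\psi$ has breakdown point exactly $\min(\psi_0,1-\psi)$.

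Keywords: breakdown point; Forward Search; information criterion; Least Trimmed Squares; modal regression; monitoring.

## 1. Introduction

We determine what the Forward Search (FS) estimates in regression when it starts from a small subset and the data are contaminated. The FS (Hadi and Simonoff, 1993; Atkinson and Riani, 2000) fits least squares to subsets of increasing size $h$. Riani et al. (2024) choose $h$ by an extended Bayesian Information Criterion (BIC), where earlier rules used significance tests. Every such rule depends on there being a good fit somewhere in the sequence.

Present theory does not settle whether there is. Johansen and Nielsen (2016, Theorem 3.5) expand the estimator assuming symmetric errors, no outliers, a consistent start and an initial subset of size proportional to $n$. They leave contamination for future work. Theorem 1 of Riani et al. (2024) admits increasingly remote outliers, but needs a clean initial subset of size proportional to $n$, whereas their simulations start from $p$ observations. The consistency and robustness results of Cerioli et al. (2014) concern multivariate location and scatter. In regression the FS is counted among the methods with an asymptotic breakdown point of 50% (Riani et al., 2014, §3.2).

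Section 2 defines the search and a population criterion that it descends. The limit theory is for fixed $p$ and independent observations, with a smooth conditional density for the response and light-tailed explanatory variables. No linear model need hold. In §3 we show that the search follows curves of nondegenerate local minima of the criterion, and we give its asymptotic expansion about them.

Section 4 treats searches from a random elemental subset, or from any fixed size of at least $3p$. Such a search maximizes, locally, the density of the residuals at zero. It reaches the mode of the well in which it starts after about $n^{2/3}$ steps, up to a factor $(\log n)^{1/3}$. In the location model we find the time of the climb with its exact constant.

Section 5 draws the consequences for robustness at the normal model. If outliers are separated from the hyperplanes that fit about as well as the start, or better, the search orders the data correctly, however many outliers there are. Without separation, and with at least one explanatory variable, the breakdown point from a small start is zero. We find the breakdown point for every initial proportion, and §6 gives a simple remedy.

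Three ideas are borrowed. The descent property of a concentration step is from Rousseeuw and Van Driessen (2006). The linear recursion in §3 extends that of Johansen and Nielsen (2016). That a local mean points up the density gradient is the mean shift principle of Fukunaga and Hostetler (1975), analysed by Arias-Castro et al. (2016). The early subsets of the FS are too small for that principle to apply, and §4 needs a different argument.

## 2. The Forward Search and Its Population Version

### 2.1. The Search

The observations are $(x_i,y_i)$, $i=1,\dots,n$, with $x_i=(1,z_i^T)^T\in\mathbb R^p$ and $p$ fixed. Write $r_i(\beta)=y_i-x_i^T\beta$. Let $S_h(\beta)$ index the $h$ smallest absolute residuals, with ties broken in any way. Let $c_h(\beta)$ be the largest of these and $Q_h(\beta)$ the sum of their squares. Least Trimmed Squares (LTS; Rousseeuw, 1984) minimizes $Q_h$.

Let $T_h(\beta)$ be the least squares fit to $S_h(\beta)$. A search with initial size $h_0\ge p$ and start $\hat\beta_{h_0}$ is the sequence
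$$\hat\beta_h=T_h(\hat\beta_{h-1}),\qquad h_0<h\le n .$$
If $S=S_h(\hat\beta_{h-1})$ and $\Delta_h=\hat\beta_h-\hat\beta_{h-1}$, the least squares decomposition on $S$ gives
$$Q_h(\hat\beta_h)\le Q_{h-1}(\hat\beta_{h-1})+c_h(\hat\beta_{h-1})^2-\sum_{i\in S}(x_i^T\Delta_h)^2. \tag{1}$$

**Condition 1.** The observations are independent copies of $(x,y)$, with $Ey^2<\infty$. If $p>1$, then $z$ has a bounded density and $E\exp(t|z|)<\infty$ for some $t>0$. The conditional density $f(y|x)$ is positive. It and its first three derivatives in $y$ are continuous in $y$ and bounded uniformly in $(x,y)$.

All finite mixtures of nonsingular normal distributions for $(z,y)$ qualify. Contamination may therefore be asymmetric, overlap the good data and include leverage points.

We write $L=\log n$, and $a,C$ for positive constants that may change from line to line. "With high probability" means with probability tending to one. Terms $O(\cdot)$ and $o(\cdot)$ are uniform over the searches considered, on an event of high probability.

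Under Condition 1 no hyperplane in $(z,y)$ has positive probability. By compactness,
$$\sup_{t^2+|u|^2=1}P(|ty-x^Tu|\le\eta)\to0\qquad(\eta\to0). \tag{2}$$
Fix $\epsilon>0$. By the Glivenko–Cantelli theorem for half-spaces there is an $\eta$ for which, with high probability, none of these slabs holds more than $\epsilon n/2$ observations. Hence, for all $\beta$ and all $S$ with $|S|\ge\epsilon n$,
$$an(1+|\beta|^2)\le\sum_{i\in S}r_i(\beta)^2\le Cn(1+|\beta|^2). \tag{3}$$
Comparison with $\beta=0$ shows that the least squares fits to all such subsets lie in one compact set.

### 2.2. The Trimmed Criterion

The density of $r(\beta)=y-x^T\beta$ at zero is
$$g(\beta)=Ef(x^T\beta\,|\,x).$$
This is the objective of modal regression (Lee, 1989; Yao and Li, 2014). It is positive and three times continuously differentiable. The density of $r(\beta)$ at $t$ is $g(\beta+te_1)$, where $e_1$ is the first unit vector.

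For $0<\psi<1$ let $c=c(\psi,\beta)$ be the $\psi$ quantile of $|r(\beta)|$, and put
$$V(\psi,\beta)=\psi^{-3}E\{r^2\,1(|r|\le c)\},\qquad M(\psi,\beta)=\psi^{-1}E\{xx^T1(|r|\le c)\}.$$
Thus $V$ is the population LTS criterion, scaled to have a limit at $\psi=0$. Indeed, writing $c=\psi k$, we have
$$k\int_{-1}^1g(\beta+\psi kue_1)\,du=1,\qquad V=k^3\int_{-1}^1u^2g(\beta+\psi kue_1)\,du .$$
The left side of the first equation has a positive derivative in $k$. By the implicit function theorem, $k$ and $V$ are three times continuously differentiable on $[0,1)\times\mathbb R^p$. Likewise $M$ is continuously differentiable and positive definite there. At $\psi=0$,
$$k=\frac1{2g(\beta)},\qquad V=\frac1{12g(\beta)^2},\qquad \frac{k^2}{V}=3. \tag{4}$$

For each $\psi\in[0,1)$, $V(\psi,\beta)\to\infty$ as $|\beta|\to\infty$. For $\psi>0$ this follows from (2). For $\psi=0$, the density of $r(\beta)$ is bounded and Lipschitz uniformly in $\beta$, so $g(\beta)^2\le CP(|r(\beta)|\le1)\to0$.

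Let $\nabla$ denote differentiation in $\beta$. There are two variational formulae,
$$\psi^3V=\min_{P(A)=\psi}E(r^21_A)=\max_{c>0}\,\{E\min(r^2,c^2)-(1-\psi)c^2\}, \tag{5}$$
both extremes being attained at the quantile. The second gives $\psi^3\nabla V=-2E\{xr\,1(|r|\le c)\}$. The first, with $A$ held fixed, then gives
$$V(\psi,\beta+\Delta)\le V(\psi,\beta)+\Delta^T\nabla V(\psi,\beta)+\psi^{-2}\Delta^TM(\psi,\beta)\Delta . \tag{6}$$

### 2.3. One Step of the Search

The next two lemmas are proved in the appendix. Write $\nu(F)=\sum_iF(x_i,y_i)-nEF(x,y)$.

**Lemma 1.** *Assume Condition 1. Let $\beta$ range over a compact set and let $1/n\le c\le\bar c$, with $\bar c$ fixed. Put $A=\{|r(\beta)|\le c\}$ and let $w$ be any entry of $1$, $xx^T$, $xr(\beta)/c$ or $r(\beta)^2/c^2$. Define $A'$ likewise from $(\beta',c')$, where $d=|\beta'-\beta|+|c'-c|\le c$. With high probability, uniformly,*
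$$|\nu(w1_A)|\le C\{(ncL)^{1/2}+L^3\},\qquad|\nu(w1_{A'}-w1_A)|\le C\{(ndL)^{1/2}+L^3\}.$$

At step $h$ we put $\psi=h/n$, $V_h=V(h/n,\cdot)$ and $\rho_h=(L/h)^{1/2}$.

**Lemma 2.** *Assume Condition 1 and let $\psi_1<1$. With high probability, uniformly for $\beta$ in a compact set and $L^6\le h\le\psi_1n$,*
$$c_h(\beta)=\psi\{k+O(\rho_h)\},\qquad Q_h(\beta)=h\psi^2\{V+O(\rho_h)\},$$
$$\sum_{i\in S_h(\beta)}x_ix_i^T=h\{M+O(\rho_h)\},\qquad T_h(\beta)-\beta=-\tfrac12\psi^2M^{-1}\nabla V+O(\psi\rho_h),$$
*where $k$, $V$ and $M$ are evaluated at $(\psi,\beta)$.*

The leading term of $T_h(\beta)-\beta$ minimizes the right side of (6). Also $|V_h-V_{h-1}|\le C/n\le C\rho_h^2$ on compact sets. So, while $\hat\beta_{h-1}$ stays in a compact set,
$$V_h(\hat\beta_h)\le V_{h-1}(\hat\beta_{h-1})-a\psi^2|\nabla V_h(\hat\beta_{h-1})|^2+C\rho_h^2. \tag{7}$$
The right side of (6) is convex in $\Delta$. Hence $V_h\le V_{h-1}(\hat\beta_{h-1})+C\rho_h^2$ on the whole segment from $\hat\beta_{h-1}$ to $\hat\beta_h$.

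## 3. The Search under Contamination

Let $0\le\psi_0<\psi_1<1$. A *branch* is a continuous curve $b(\psi)$, $\psi_0\le\psi\le\psi_1$, along which $\nabla V=0$ and $\nabla^2V$ is positive definite. It is continuously differentiable, by the implicit function theorem.

A compact set $K$ is a *well* of the branch if it lies in a bounded open set $U$ with two properties. First, $b(\psi_0)$ is the only stationary point of $V(\psi_0,\cdot)$ in the closure of $U$. Second,
$$\max_KV(\psi_0,\cdot)<\min_{\partial U}V(\psi_0,\cdot).$$
If $b(\psi_0)$ is the only stationary point in $\mathbb R^p$, every compact set is a well.

Along a branch write $b=b(\psi)$, $c=c(\psi,b)$ and $f_\pm=f(x^Tb\pm c\,|\,x)$. Define
$$\Gamma(\psi)=\tfrac12\psi^3\nabla^2V(\psi,b),\qquad \mu(\psi)=c\,\frac{E\{x(f_+-f_-)\}}{E(f_++f_-)},$$
$$\xi_n(\psi)=\frac1n\sum_{i=1}^n\big[\{x_ir_i(b)-\mu(\psi)\}1(|r_i(b)|\le c)+\psi\mu(\psi)\big].$$

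**Theorem 1.** *Assume Condition 1 and let $0<\psi_0<\psi'<\psi_1<1$. With high probability the following hold for all searches with $h_0\le\lceil\psi_0n\rceil$.*

*(a) Whatever the start, $\sum_{\psi'n\le h\le\psi_1n}|\nabla V_h(\hat\beta_h)|^2\le C\log n$.*

*(b) Let $K$ be a well of a branch on $[\psi_0,\psi_1]$. If $\hat\beta_{\lceil\psi_0n\rceil}\in K$ then, uniformly for $\psi'\le\psi=h/n\le\psi_1$,*
$$\hat\beta_h=b(\psi)+\Gamma(\psi)^{-1}\xi_n(\psi)+O\{(n^{-1}\log n)^{3/4}\}. \tag{8}$$

By (a), only $O(\log n)$ of these steps are more than a fixed distance from the set of stationary pairs $(\psi,\beta)$. This accords with the abrupt transitions seen in monitoring plots.

The summands of $\xi_n$ are centred. They are built from smooth functions and indicators of slabs, and form a Donsker class. So (8) gives a Gaussian process limit for $n^{1/2}\{\hat\beta_h-b(h/n)\}$. For a linear model with independent symmetric errors of density $f$, we have $\mu=0$ and $\Gamma=\{\psi-2cf(c)\}Exx^T$. Then (8) reduces to the expansion of Johansen and Nielsen (2016).

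**Proof of Theorem 1.** By (3), the fits in (a) lie in a fixed compact set. Summing (7) proves (a), since $\sum\rho_h^2=O(L)$.

For use in §4 we prove (b) in a more general form. Allow $\psi_0=0$ and put
$$\zeta_h=\rho_h/\psi=nL^{1/2}h^{-3/2}.$$
Suppose that $\hat\beta_J\in K$, where
$$J\ge\psi_0n,\qquad J/n\to\psi_0,\qquad\zeta_J\to0. \tag{9}$$

*Descent.* Let $N=\lfloor n/(J\rho_J)\rfloor$. Then $N\rho_J^2\to0$, so that $N=o(J)$, while $N(J/n)^2\to\infty$. For $J\le h\le J+N$, the function $V_h$ and its gradient converge uniformly on $\bar U$ to those of $V(\psi_0,\cdot)$.

By (7) and the remark after it, the polygon joining these fits cannot reach $\partial U$. Summing (7) shows that $|\nabla V_h(\hat\beta_{h-1})|=o(1)$ at one of these steps. That fit is within $o(1)$ of $b(\psi_0)$.

*Tracking.* In a fixed tube around the branch, the three quantities $V_h(\beta)-V_h\{b(\psi)\}$, $|\beta-b(\psi)|^2$ and $|\nabla V_h(\beta)|^2$ have bounded ratios. Put $u_h=V_h(\hat\beta_h)-V_h\{b(\psi)\}$. In the tube, (7) becomes
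$$u_h\le(1-a\psi^2)u_{h-1}+C\psi^2\zeta_h^2 .$$
Thus $u_h\le\max(u_{h-1},C\zeta_J^2)$. By Lemma 2, a step from within $o(1)$ of the branch has length $o(1)$ and so stays in the tube. Induction gives
$$\max_{J+N\le h\le\psi_1n}|\hat\beta_h-b(h/n)|=o(1). \tag{10}$$
Put $\rho=(L/n)^{1/2}$. Iterating the same recursion gives $|\hat\beta_h-b(\psi)|=O(\rho)$ for $\psi\ge(\psi_0+\psi')/2$.

*Expansion.* In this range take $|\beta-b|=O(\rho)$. Let
$$A=\{|r(b)|\le c\},\qquad A'=\{|r(\beta)|\le c_h(\beta)\}.$$
By Lemma 2 their parameters differ by $O(\rho)$. Put $\nu_0=\nu(1_A)/n$ and $\nu_1=\nu\{xr(b)1_A\}/n$. Both are $O(\rho)$, and $\xi_n=\nu_1-\mu\nu_0$.

The slab $A'$ holds $h+O(1)$ observations. Lemma 1 therefore shows that its probability is $\psi-\nu_0+O(\rho^{3/2})$, and that
$$\nu\{xr(\beta)1_{A'}\}/n=\nu_1+O(\rho^{3/2}).$$
Regard the expectation of $xr(\beta)$ over a slab centred on $\beta$ as a function of $\beta$ and of the probability of the slab. At $(b,\psi)$ this function vanishes and has derivatives $-\Gamma$ and $\mu$. Hence
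$$\frac1n\sum_{i\in S_h(\beta)}x_ir_i(\beta)=-\Gamma(\beta-b)+\xi_n+O(\rho^{3/2}).$$
With $\tilde\beta_h=b+\Gamma^{-1}\xi_n$, Lemma 2 now gives
$$T_h(\beta)-\tilde\beta_h=\{I-(\psi M)^{-1}\Gamma\}(\beta-\tilde\beta_h)+O(\rho^{3/2}).$$

By (6), $0<\Gamma\le\psi M$. So the matrix in braces is a contraction, uniformly in $\psi$, in the norm defined by $M$. That norm changes by a factor $1+O(1/n)$ at each step. Lemma 1 with $d=O(1/n)$ gives $\tilde\beta_h-\tilde\beta_{h-1}=O(L^3/n)$. After $O(L)$ further steps we therefore have $\hat\beta_h-\tilde\beta_h=O(\rho^{3/2})$, which is (8). □

## 4. Small Initial Subsets

### 4.1. Climbing to a Mode

**Condition 2.** One of the following holds.

1. The size $h_0\ge3p$ is fixed and the start is any function of the data.
2. The size is $h_0=p$. A fixed number of subsets of size $p$ are drawn at random, and the start is the exact fit to one of them, chosen by any rule.

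The second case includes the implementation of Riani et al. (2024), who take the best of 1,000 elemental subsets. By (4), a branch beginning at $\psi=0$ issues from a nondegenerate local maximum of $g$.

**Theorem 2.** *Assume Conditions 1 and 2. Let $K$ be compact and let $H=H_n$ be a sequence of steps. On the event $\hat\beta_{h_0}\in K$ the following hold.*

*(a) If $H=o(n^{2/3})$, then $\max_{h\le H}|\hat\beta_h-\hat\beta_{h_0}|=o_P(1)$.*

*(b) If $H=o(n)$, then $\max_{h\le H}|\Delta_h|=o_P(1)$ and $\min_{h\le H}g(\hat\beta_h)\ge g(\hat\beta_{h_0})-o_P(1)$.*

*(c) Suppose $K$ is a well of a branch on $[0,\psi_1]$ and $H/\{n^{2/3}(\log n)^{1/3}\}\to\infty$. Then*
$$\max_{H\le h\le\psi_1n}|\hat\beta_h-b(h/n)|=o_P(1),$$
*and (8) holds with high probability for every fixed $\psi'\in(0,\psi_1)$.*

The error terms in (7) sum to order $L^2$ over the early steps, so that inequality is of no use there. Instead we show that $Q_h(\hat\beta_h)/h^3$ is almost decreasing, with errors whose sum tends to zero.

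**Proof of Theorem 2.** Let $B$ be the closed unit neighbourhood of the compact set $\{g\ge\frac12\min_Kg\}$, and let $h_1=\lceil L^6\rceil$. If $s(S)$ is the smallest singular value of the design matrix of $S$, then
$$|T_h(\beta)-\beta|\le h^{1/2}c_h(\beta)/s\{S_h(\beta)\}. \tag{11}$$

*Steps up to $3p$.* These arise only in the second case of Condition 2. It suffices to treat one elemental subset, on which we condition. We show by induction that $\hat\beta_h-\hat\beta_p=O_P(1/n)$ for each fixed $h$.

The number of other observations with $|x_i|\le t$ and $|r_i(\hat\beta_p)|\le t/n$ is binomial. Its limiting mean tends to infinity with $t$. The induction hypothesis therefore gives $c_h(\hat\beta_{h-1})=O_P(1/n)$. For large $t$, with probability close to one, the next subset then lies in
$$I_t=\{i:|r_i(\hat\beta_p)|\le t|x_i|/n\}.$$

Given $x_i$, an observation outside the elemental subset belongs to $I_t$ with probability at most $Ct|x_i|/n$. Consider the expected number of $p$-subsets of $I_t$ with $s<\eta$. It is bounded, uniformly in $n$, by a finite sum of terms
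$$(Ct)^jE\{|x_{i_1}|\cdots|x_{i_j}|\,1(s<\eta)\},$$
where $i_1,\dots,i_j$ are the members from outside the elemental subset. Any $p$ of the $x_i$ are almost surely linearly independent, so these terms vanish as $\eta\to0$. Hence $1/s=O_P(1)$, and (11) completes the induction.

*Steps from $3p$ to $h_1$.* We may suppose that $\max|x_i|\le CL$. By Lemma 2, $c_h(\beta)\le c_{h_1}(\beta)\le L^7/n$ on $B$. Suppose that $s\{S_h(\beta)\}<n^{-1/2}$ for some $\beta\in B$. Then there are a unit vector $u$ and $3p$ observations with
$$|r_i(\beta)|\le2L^7/n,\qquad|x_i^Tu|\le CLn^{-1/2}. \tag{12}$$
Here $\beta$ can be taken from a net of $O(n^p)$ points and $u$ from a net of $O(n^{(p-1)/2})$ points.

The second inequality in (12) is impossible unless the last $p-1$ coordinates of $u$ have norm at least $a/L$. In that case it confines $z_i$ to a set of volume at most $L^Cn^{-1/2}$. One observation therefore satisfies (12) with probability at most $L^Cn^{-3/2}$. The union bound is
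$$L^Cn^{p+(p-1)/2}\,n^{-3p/2}=L^Cn^{-1/2}\to0 .$$
By (11), the total movement in these steps is $O(L^{16}n^{-1/2})$.

*Steps from $h_1$ to $H=o(n)$.* Put $W_h=\log\{n^2Q_h(\hat\beta_h)/h^3\}$. While the fits are in $B$, Lemma 2 and (4) give $\Delta_h=o(1)$ and
$$W_h=\log V(0,\hat\beta_h)+o(1),\qquad\frac{c_h(\hat\beta_{h-1})^2}{Q_{h-1}(\hat\beta_{h-1})}=\frac{3+O(\rho_h+\psi)}h .$$
Divide (1) by $Q_{h-1}(\hat\beta_{h-1})$ and take logarithms. The term $3/h$ cancels against the increment of $\log h^3$, leaving
$$W_h-W_{h-1}\le C\,\frac{\rho_h+\psi}h-a\,\frac{|\Delta_h|^2}{\psi^2}.$$
The positive terms sum to $O(L^{-5/2}+H/n)=o(1)$. Thus
$$\log V(0,\hat\beta_h)+a\sum_{j=h_1+1}^h(n/j)^2|\Delta_j|^2\le\log V(0,\hat\beta_{h_0})+o(1). \tag{13}$$
By (4) and induction the search never leaves $B$, and (b) follows.

The sum in (13) is bounded. The Cauchy–Schwarz inequality gives
$$|\hat\beta_h-\hat\beta_{h_1}|^2\le C\sum_{j\le h}(j/n)^2\le Ch^3/n^2,$$
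which proves (a).

For (c), choose $J\le H/2$ with $J=o(n)$ and $\zeta_J\to0$. Take $v$ strictly between $\max_KV(0,\cdot)$ and $\min_{\partial U}V(0,\cdot)$. By (b) the search cannot cross $\partial U$ before step $J$. At that step it lies in $\{\beta\in\bar U:V(0,\beta)\le v\}$, which is itself a well. So (9) holds, and (10) and (8) follow. □

### 4.2. The Time of the Climb

Parts (a) and (c) leave a gap of $(\log n)^{1/3}$. The location model shows that this factor cannot be removed from (c). Here $p=1$ and $g$ is the density $f$ of $y$.

**Theorem 3.** *Assume Condition 1 with $p=1$, and let $f'>0$ on $[\theta_0,\theta_1]$, where $\theta_0<\theta_1$. Start the search at $\theta_0$, with $h_0\ge3$ fixed. If $\tau_n$ is the first step at which the fit exceeds $\theta_1$, then*
$$\frac{\tau_n}{n^{2/3}(\log n)^{1/3}}\xrightarrow{P}\max_{\theta_0\le\theta\le\theta_1}t(\theta),\qquad t(\theta)=\frac{2f(\theta)^{4/3}}{f'(\theta)^{2/3}}.$$

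**Proof of Theorem 3.** Write $h=sn^{2/3}L^{1/3}$ with $L^{-2}\le s\le C$. Let $\theta$ range over a compact interval on which $f'>0$. With $c=c(\psi,\theta)\sim h/\{2nf(\theta)\}$, put
$$Y_h(\theta)=(2hL/9)^{-1/2}\sum_i\frac{y_i-\theta}c\,1(|y_i-\theta|\le c).$$
The sum has mean asymptotic to $h^2f'(\theta)/\{6nf(\theta)^2\}$ and variance asymptotic to $h/3$. Its terms are bounded by one. So the cumulant generating function of the centred sum is $\{1+o(1)\}\lambda^2h/6$ for $\lambda=o(1)$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives, for fixed $u>0$ and uniformly in $h$ and $\theta$,
$$EY_h(\theta)=\{s/t(\theta)\}^{3/2}+o(1),\qquad P(Y_h-EY_h\le-u)=n^{-u^2/3+o(1)}. \tag{14}$$
The same holds if the sample size is Poisson with mean $n$.

Let $|h'-h|\le h/L$ and $|\theta'-\theta|\le\psi/L$. By Lemma 2, $c_{h'}(\theta')=c\{1+O(1/L)\}$. Replacing $(\theta,c)$ by $(\theta',c_{h'}(\theta'))$ changes the mean of the sum by $o\{(hL)^{1/2}\}$. By Lemma 1 it changes the centred sum by $O(h^{1/2})$. Therefore
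$$T_{h'}(\theta')-\theta'=\omega\,\{Y_h(\theta)+o(1)\}, \tag{15}$$
where the factor $\omega$ is positive and of exact order $(hL)^{1/2}/n$.

*Upper bound.* Take $\eta$ so small that $f'>0$ on $I=[\theta_0-\eta,\theta_1]$, and let $t_\eta=\max_It$. By Theorem 2(b) the search does not fall below $\theta_0-\eta$ in the first $o(n)$ steps.

Consider the steps with $1+2\eta\le s/t_\eta\le1+3\eta$. A grid in $(h,\theta)$ with the spacings above has $n^{1/3+o(1)}$ points. By (14) with $u=1+\eta$, with high probability $Y_h(\theta)\ge\eta$ at all of them. By (15), each of these steps moves a fit in $I$ to the right by at least $a(hL)^{1/2}/n$. These distances sum to at least $aL$, so the search passes $\theta_1$. Now let $\eta\to0$.

*Lower bound.* Fix a positive $s_1<\max_{[\theta_0,\theta_1]}t$. There are a closed interval $I\subset(\theta_0,\theta_1)$ and an $\eta>0$ such that $EY_h\le1-2\eta$ on $I$ for $s\le s_1$. By Theorem 2(a) the search is to the left of $I$ while $s\le L^{-2}$.

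Divide the remaining steps with $s\le s_1$ into $O(L^2)$ blocks, each contained in a range $[h,h+h/L]$. Assign to successive blocks successive disjoint subintervals of $I$, each of length $a/L^2$. Each subinterval contains $n^{1/3-o(1)}$ disjoint windows $[\theta-c,\theta+c]$.

For a Poisson sample size the corresponding $Y_h(\theta)$ are independent. By (14) with $u=1-\eta$, the probability that all of them exceed $-\eta$ is at most $\exp(-n^a)$. Conditioning on the sample size being $n$ multiplies this by $O(n^{1/2})$.

So, by (15), with high probability each subinterval contains a point $\theta$ with $T_{h'}(\theta)<\theta$ for every $h'$ in its block. The map $T_{h'}$ is nondecreasing, because the $h'$ nearest order statistics move to the right with its argument. The search therefore cannot pass $\theta$ during that block. It remains below $\theta_1$ for all $s\le s_1$. □

## 5. Robustness

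### 5.1. Separated Outliers

Let the good observations follow $y=x^T\beta^*+\sigma\varepsilon$. Here $\varepsilon$ is standard normal and independent of $x$, and $x$ satisfies Condition 1. Let $g$ be computed from this model and put $K_\ell=\{g\ge\ell\}$. For $0<\ell<g(\beta^*)$ this is a compact neighbourhood of $\beta^*$, which shrinks to $\beta^*$ as $\ell$ increases.

**Theorem 4.** *Let $0<\ell<\ell'<g(\beta^*)$. To $n$ good observations add any number of outliers, which may depend on the good observations and which satisfy*
$$|y_i-x_i^T\beta|\ge\sigma(2\log n)^{1/2}\quad\text{for all }\beta\in K_\ell .$$
*Assume Condition 2, with any elemental subsets drawn from the good observations. Then the probability that the start lies in $K_{\ell'}$ and an outlier enters at some step $h\le n$ tends to zero.*

For such a start the subset at step $n$ is exactly the set of good observations, even if these are a minority. The search also supplies the large clean subset that Theorem 1 of Riani et al. (2024) assumes.

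**Proof of Theorem 4.** Take $\beta^*=0$ and $\sigma=1$, and let $\phi$ be the standard normal density. Run the search on the good observations alone. It suffices to show that it stays in $K_\ell$ and that $c_h(\hat\beta_{h-1})<(2L)^{1/2}$ at every step. Adding the outliers then changes no subset.

We have $\beta^T\nabla g(\beta)=-E\{(x^T\beta)^2\phi(x^T\beta)\}$, so zero is the only stationary point of $g$. It is nondegenerate. The curve $b\equiv0$ is a branch on every $[0,\psi_1]$, because $\psi-2c\phi(c)>0$ for $\psi>0$.

Parts (b) and (c) of Theorem 2, with $H=\lfloor n^{3/4}\rfloor$, keep the search in $K_\ell$ up to step $\psi_1n$. By the Cauchy–Schwarz inequality, any $(1-\psi_1)n$ observations contribute at most $Cn(1-\psi_1)^{1/2}$ to $\sum x_ix_i^T$ and $\sum x_i\varepsilon_i$. For $\psi_1$ close to one, all later fits therefore lie in $K_\ell$ too.

The variable $\sup_{K_\ell}|r(\beta)|$ has an exponential tail. By Markov's inequality it exceeds $C\log L$ for fewer than $n/L^4$ observations, with high probability. This bounds $c_h$ for $h\le n-n/L^4$.

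For larger $h$, the fit $\hat\beta_{h-1}$ omits at most $n/L^4+1$ observations. With high probability $\max|x_i|\le CL$ and $\max|\varepsilon_i|\le(2L)^{1/2}-1/L$. Hence $\hat\beta_{h-1}=O(L^{-5/2})$ and $\max_i|x_i^T\hat\beta_{h-1}|=O(L^{-3/2})$. All absolute residuals are then below $(2L)^{1/2}$. □

### 5.2. The Breakdown Point

Now let $p\ge2$, and let $P_0$ be the model of §5.1 with $z$ nonsingular normal. By equivariance we take $\beta^*=0$, $\sigma=1$ and $z\sim N(0,I)$. Write $\beta=(\alpha,\theta)$ for the intercept and slopes.

Samples come from the Tukey–Huber model $(1-\gamma)P_0+\gamma P_1$. An estimator resists contamination $\gamma$ if there is a bound, not depending on $P_1$, that it satisfies with high probability for every $P_1$. Its asymptotic breakdown point is the supremum of the values of $\gamma$ that it resists.

**Theorem 5.** *In this model let $h_0/n\to\psi_0\in[0,1)$.*

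*(a) Let $\gamma$ and $\psi'$ lie in $(\psi_0,1)$. For every $\theta^\circ\in\mathbb R^{p-1}$ and $\eta>0$ there is a mixture $P_1$ of two normal distributions with the following property. With high probability every search, whatever its start, has slopes within $\eta$ of $\theta^\circ$ at all steps $\psi'n\le h\le n$.*

*(b) Let $\gamma<\min(\psi_0,1-\psi_1)$. With high probability, however $\gamma n$ observations in a sample from $P_0$ are replaced, every search satisfies $|\hat\beta_h|\le C(1+|\hat\beta_{h_0}|)$ for $h_0\le h\le\psi_1n$.*

*(c) Let $\psi_0<\psi<1$. If the start has asymptotic breakdown point $1/2$, that of $\hat\beta_{\lfloor\psi n\rfloor}$ is $\min(\psi_0,1-\psi)$. If $h_0=o(n)$ it is zero, for every start.*

The two components of $P_1$ have different roles. A tight cluster, centred on the true regression plane but tilted along $\theta^\circ$, turns the fit while the subset is small. A group of leverage points then holds the fit at $\theta^\circ$ as the good observations enter.

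**Proof of Theorem 5.** (a) We may suppose that $D=|\theta^\circ|>0$. Choose $\psi_a$ with $\psi_0<\psi_a<\min(\gamma,\psi')$. Take proportions $\pi_0=1-\gamma$, $\pi_1\in(\psi_a,\gamma)$ and $\pi_2=\gamma-\pi_1$. In component $j$ let $z\sim N(0,s_j^2I)$ and $y=z^T\theta_j+\sigma_j\varepsilon$, with these values.

| Component | $s_j$ | $\theta_j$ | $\sigma_j$ |
|---|---|---|---|
| 0: good observations | $1$ | $0$ | $1$ |
| 1: tight cluster | $s$ | $\theta^\circ$ | $s$ |
| 2: leverage points | $R$ | $\theta^\circ$ | $1$ |

We choose $R\ge1$ large and then $s\le1$ small. The mixture satisfies Condition 1.

*Stationary points.* In component $j$ the residual is $N(-\alpha,v_j^2)$, where $v_j^2=\sigma_j^2+s_j^2|\theta-\theta_j|^2$. The residual density is thus symmetric about $-\alpha$ and strictly unimodal. So $E\{r1(|r|\le c)\}=0$ if and only if $\alpha=0$.

Let $m(t)=E\{\varepsilon^21(|\varepsilon|\le t)\}$ and $\kappa(t)=tm'(t)/m(t)$. Since $\phi$ decreases on $(0,\infty)$, we have $0<\kappa\le3$ and so $m(t/2)\ge m(t)/8$. At $\alpha=0$, regression of $z$ on $r$ within each component gives
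$$\psi^3\nabla_\theta V=2\sum_j\lambda_j(\theta-\theta_j),\qquad\lambda_j=\pi_js_j^2m(c/v_j). \tag{16}$$
For every $\psi\in(0,1)$, all stationary points therefore satisfy
$$\alpha=0,\qquad\theta=(1-u)\theta^\circ,\qquad u=\lambda_0/(\lambda_0+\lambda_1+\lambda_2). \tag{17}$$

*A branch near $\theta^\circ$.* Let $\alpha=0$ and $|\theta-\theta^\circ|\le1/(3R)$. Then $v_2\le2$ and $v_0\ge1$, so
$$\lambda_2/\lambda_0\ge\pi_2R^2/8. \tag{18}$$
By the second formula in (5), the Hessian of $\psi^3V$ is at least that of $E\min(r^2,c^2)$ with $c$ held fixed. The latter function is even in $\alpha$, so its Hessian is block diagonal. The intercept block is $2\sum\pi_jm(c/v_j)>0$. The slope block is
$$2\sum_j\lambda_j\Big\{I-\kappa(c/v_j)\frac{s_j^2(\theta-\theta_j)(\theta-\theta_j)^T}{v_j^2}\Big\}.$$
The matrix in braces is at least $-2I$ for $j=0$, and at least $\frac23I$ for $j=1,2$. By (18) the Hessian is positive definite for large $R$, whatever $\psi$ and $s$.

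Put $u_0=1/(3RD)<1$. Along $\theta=(1-u)\theta^\circ$, $0\le u\le u_0$, the criterion is strictly convex in $u$. By (16) its derivative has the sign of
$$u(\lambda_1+\lambda_2)-(1-u)\lambda_0 .$$
This is negative at $u=0$. By (18) it is positive at $u_0$ once $R>24D/\pi_2$. The gradient (16) is parallel to $\theta^\circ$ on this segment, so for each $\psi$ the segment contains exactly one stationary point. By the implicit function theorem these points form a branch on any $[\psi_a,\psi_1]$, with slopes within $1/(3R)$ of $\theta^\circ$.

*Every search joins this branch.* Take $\psi=\psi_a$ and a point satisfying (17). Then $v_1\le s(1+D^2)^{1/2}$. Since $\pi_1P(|\varepsilon|\le c/v_1)\le\psi_a<\pi_1$, the ratio $c/v_1$ is bounded by a constant independent of $s$. Hence
$$\lambda_1\ge as^2(c/v_1)^3\ge ac^3/s,\qquad\lambda_0\le m(c)\le c^3 .$$
Thus $u\le\lambda_0/\lambda_1\le Cs<u_0$ for small $s$.

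So $V(\psi_a,\cdot)$ has a single stationary point, and every compact set is a well. By (3), all searches lie in one compact set at step $\lceil\psi_an\rceil$. Theorem 1(b) puts their slopes within $1/(3R)+o(1)$ of $\theta^\circ$ for $\psi'n\le h\le\psi_1n$.

*The last steps.* Take $\psi_1>\max(\psi',1-\pi_2/2)$. With high probability any subset larger than $\psi_1n$ contains at least $\pi_2n/3$ observations from component 2. Apply (3) to their standardized values $(z_i/R,\varepsilon_i)$. The residual sum of squares of the subset at $(\alpha,\theta)$ is then at least $anR^2|\theta-\theta^\circ|^2$, with $a$ independent of $R$ and $s$. At $(0,\theta^\circ)$ it is at most $n(2+D^2)$. The fitted slopes therefore satisfy
$$|\theta-\theta^\circ|^2\le(2+D^2)/(aR^2). \tag{19}$$
Taking $R$ large proves (a).

(b) For large $n$, a subset of size at least $h_0$ contains at least $(\psi_0-\gamma)n/2$ original observations. Also, by the upper bound in (3), at most $(1-\gamma-\psi_1)n$ original observations have $r_i(\beta)^2>C(1+|\beta|^2)$. So, for all $\beta$ and $h_0\le h\le\psi_1n$,
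$$Q_h(\beta)\ge an(1+|\beta|^2),\qquad c_h(\beta)^2\le C(1+|\beta|^2). \tag{20}$$
Inequality (1) now gives $Q_h(\hat\beta_h)\le(1+C/n)Q_{h-1}(\hat\beta_{h-1})$. There are at most $n$ steps. Hence
$$an(1+|\hat\beta_h|^2)\le e^CQ_{h_0}(\hat\beta_{h_0})\le Cn(1+|\hat\beta_{h_0}|^2).$$

(c) A Tukey–Huber sample replaces $\{\gamma+o_P(1)\}n$ observations of a sample from $P_0$. Since $\min(\psi_0,1-\psi)<1/2$, part (b) gives the lower bound. If $\gamma>\psi_0$, part (a) gives breakdown, because $\theta^\circ$ is arbitrary. If $\gamma>1-\psi$, let $P_1$ be component 2 alone. Every subset of size $\lfloor\psi n\rfloor$ then contains at least $an$ observations from $P_1$, and (19) gives breakdown. □

## 6. Discussion

Within the setting of Theorem 2, the start of a search matters only through the mode of $g$ to which it leads. From there the search follows a local minimum of the trimmed criterion, which need not be the global one. In Theorem 5(a) even a start at the true parameter is lost. Any rule choosing $h$ between $n/2$ and $n$, including the extended BIC, then returns slopes near $\theta^\circ$.

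Riani et al. (2024) ask when the FS and monitored LTS give the same subsets. The inequalities (20) bound the LTS fit to a proportion $\psi$ whenever $\gamma<\min(\psi,1-\psi)$. So, from a small start, the two methods can be arbitrarily far apart under arbitrarily little contamination.

Theorems 4 and 5 do not conflict, since the tight cluster is not separated from the true plane. Dense clusters of this kind occur in the trade data studied by Cerioli and Perrotta (2014). Riani et al. (2014, §6) saw the search collapse when identical observations made the fit singular. In our example the distribution is smooth and no fit is singular.

One remedy is to start the search at $h_0=\lceil n/2\rceil$ from a fit with breakdown point $1/2$. Alternatively, the small start can be kept with one added comparison. At step $\lceil n/2\rceil$, continue from whichever of the current fit and the high breakdown fit has the smaller $Q_h$. By (20) the chosen fit is bounded in terms of the high breakdown fit. Theorem 5(c) then gives breakdown point $1-\psi$ for every $\psi>1/2$, as for LTS. Whether a stopping rule preserves this robustness is a separate question.

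Our results are asymptotic with $p$ fixed, and do not say how large a sample is needed for these effects to appear. Theorem 3 is restricted to location, and we do not know the corresponding constant for regression. Theorems 2 and 4 do not cover $h_0=p$ with exhaustive enumeration of elemental subsets, although Theorems 1 and 5 do. Finally, when a branch ends, Theorem 1(b) applies again once the search is in another well, but we have not determined in general which well that will be.

## Appendix A. Proofs of the Lemmas

**Proof of Lemma 1.** Truncate at $|x|\le CL$. For large $C$ this removes no observation, with high probability, and changes the expectations by $O(n^{-2})$. On $A\cup A'$ we have $|w|\le C|x|^2$. Since $f$ is bounded,
$$P(A\,|\,x)\le Cc,\qquad P(A\triangle A'\,|\,x)\le Cd|x| .$$
The two truncated summands are therefore bounded by $CL^2$, with variances at most $Cc$ and $Cd$. For fixed parameters, Bernstein's inequality gives the stated bounds. Increasing $C$ makes the failure probability smaller than any given power of $n$. The bounds thus hold simultaneously on a parameter grid of mesh $n^{-5}$.

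Moving to the nearest grid point changes $w$, and the expectations, by $O(n^{-2})$. It changes an indicator only for observations whose absolute residual is within $n^{-4}$ of the threshold of a grid slab. By Bernstein's inequality again, each grid slab has at most $CL$ such observations. They contribute $O(L^3)$. □

**Proof of Lemma 2.** Almost surely no regression hyperplane contains more than $p$ observations. At most $2p$ absolute residuals can therefore tie, and ties contribute $O(L^2)$ to the sums in Lemma 1.

For $h\ge L^6$ and $c$ of order $\psi$, the first bound in Lemma 1 is $O(h\rho_h)$. The density of $|r(\beta)|$ is bounded above and away from zero on the relevant compact range. Taking $w=1$ gives $c_h(\beta)=c(\psi,\beta)+O(\psi\rho_h)$.

This change of threshold alters each $nE(w1_A)$ by $O(h\rho_h)$. The other choices of $w$ then give the formulae for $Q_h$ and $\sum x_ix_i^T$, together with
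$$\frac1h\sum_{i\in S_h(\beta)}x_ir_i(\beta)=-\tfrac12\psi^2\nabla V+O(\psi\rho_h).$$
Multiplying by the inverse of $M+O(\rho_h)$ gives the formula for $T_h$. □
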